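# A Cube-Root Barrier for Portfolio Algorithms that Accumulate Polynomial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Online Newton Step portfolio algorithm of Agarwal, Hazan, Kale and Schapire minimizes a regularized sum of quadratic models of the past losses. We determine how far this design can be improved. We allow any fixed convex regularizer and any convex polynomial models of fixed degree that are tangent to the losses, with curvature chosen adaptively. For $n$ stocks, market variability $\alpha\in[0,1/2]$ and $T\ge Cn^3$ periods, every such deterministic algorithm has worst-case regret $\Omega(n\min\{1/\alpha,T^{1/3}\})$. Quadratic models with a logarithmic barrier attain this rate up to a logarithmic factor. If the regularizer is also a polynomial on its domain, as in Online Newton Step, and $T\ge Cn^4$, the optimal rate is $n\min\{1/\alpha,\sqrt T\}$, again up to a logarithmic factor. Finally, for fixed $n$ and unrestricted markets, such algorithms need $\Omega(\log\log T)$ restarts to reach polylogarithmic regret.

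## 1. Introduction

An online investor divides her wealth among $n$ stocks in each of $T$ periods and is compared with the best constant-rebalanced portfolio (CRP) in hindsight. For long horizons the optimal regret has order $n\log T$ (Cover, 1991; Ordentlich & Cover, 1998), but Cover's algorithm is expensive to run.

Agarwal et al. (2006) proposed a cheap alternative, Online Newton Step (ONS). It replaces each loss by a quadratic model and plays the regularized minimizer of the sum of the models. They proved regret $O(n^{1.5}\alpha^{-1}\log(nT/\alpha))$ when the price relatives in each period are within a factor $1/\alpha$ of each other, and $O(n^{1.25}\sqrt{T\log(nT)})$ in general. The sharper bounds $O(n\alpha^{-1}\log T)$ and $O(n\sqrt{T\log T})$ are recorded by Luo et al. (2018).

Later work obtained polylogarithmic regret with no dependence on $\alpha$, using more elaborate designs. Luo et al. (2018) combine a logarithmic barrier with increasing learning rates and restarts, and Mhammedi and Rakhlin (2022) speed this approach up. Zimmert et al. (2022) bias the models and restart. Jézéquel et al. (2022) keep the exact losses and add a volumetric regularizer. Jouanne et al. (2026) obtain $O(n\log T)$ with non-polynomial models, and $O(n^2\log T)$ with quadratic models whose curvature is repeatedly discounted.

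These results leave open whether the original design would have been enough with better ingredients. One might reweight the Hessians, replace them by other matrices, use higher derivatives, or search for a better regularizer. We show that all of these changes together lower the exponent of $T$ from $1/2$ to exactly $1/3$. The improvement requires a non-polynomial regularizer, and higher fixed degrees contribute nothing to the exponent. The lower bounds concern actual regret, and they do not assume that the models lie below the losses.

The closest lower bound we know is that of Zimmert et al. (2022). They show that one algorithm, follow-the-leader on the exact losses with a logarithmic barrier, has regret exponential in $n$. Gofer and Mansour (2016) prove lower bounds for regularized leaders with linear losses. Our class is a polynomial version of Follow The Approximate Leader (Hazan et al., 2007) and FTRL-Proximal (McMahan, 2017). We know of no earlier lower bound for it beyond the minimax one.

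The obstruction is that a polynomial cannot be sharply curved near the boundary of the simplex while staying small elsewhere. After $t$ periods the algorithm must still be able to cross the simplex in $O(t)$ periods, so its models can have total curvature only $O(t)$. Now let a stock held with weight about $1/M$ jump by a factor $M$ once every $M$ periods. The true losses have curvature about $tM$ there, so the algorithm overreacts to each jump. It loses about $M$ per stock whenever $t$ doubles. An affordable regularizer prevents this only while $t\lesssim M^3$.

## 2. Notation and Preliminaries

In period $t$ the investor picks $p_t$ in the simplex $S_n$, $n\ge2$, and then sees a positive price relative vector $r_t$. A market has *variability* $\alpha$ if $\min_i r_t(i)\ge\alpha\max_i r_t(i)$ for all $t$. Thus $\alpha=0$ imposes no restriction. The regret is

$$\max_{u\in S_n}\sum_{t=1}^T\log\frac{u\cdot r_t}{p_t\cdot r_t}.$$

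**Newton-type algorithms.** A *Newton-type algorithm of degree $d\ge 2$* first fixes a lower semicontinuous convex regularizer $\psi:S_n\to[0,\infty]$ with minimum $0$. In period $t$ it plays a minimizer $p_t$ over $S_n$ of $\Phi_{t-1}$, where

$$\Phi_t(p)=\psi(p)+P_t(p)-\sum_{s\le t}g_s\cdot(p-p_s),\qquad P_t=\sum_{s\le t}h_s .$$

After seeing $r_t$ it chooses:

- a slope $g_t=r_t/\nu_t$, where $\min_i r_t(i)\le\nu_t\le2\,p_t\cdot r_t$;
- a polynomial $h_t$ of degree at most $d$, convex and nonnegative on the affine hull of $S_n$, with $h_t(p_t)=0$.

All choices are arbitrary deterministic functions of $n,T,\alpha$ and the past. The value $\nu_t=p_t\cdot r_t$ gives the exact gradient. We call the regularizer *polynomial* if it agrees with a polynomial of degree at most $d$ wherever it is finite.

Since $\Phi_t(p_t)=\Phi_{t-1}(p_t)$, the minima of the $\Phi_t$ never increase. Hence

$$\Phi_t(p_{t+1})\le0.\tag{1}$$

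**ONS belongs to the class.** Put $\chi=\delta(1+1/\beta)$ and $\nabla_s=r_s/(p_s\cdot r_s)$. Before smoothing, ONS$(\eta,\beta,\delta)$ of Agarwal et al. minimizes

$$\|p\|_2^2+\sum_{s<t}\Big[(\nabla_s\cdot(p-p_s))^2-2(\chi-1)\nabla_s\cdot(p-p_s)\Big].$$

Suppose that $\chi>1$ and $\eta\le1/2$. Multiply by $(1-\eta)/(2(\chi-1))$ and change variables to the played portfolio $\tilde p=(1-\eta)p+\frac\eta n\mathbf 1$. As $p_s\cdot r_s\le2\tilde p_s\cdot r_s$, the result is a Newton-type algorithm of degree 2 with a polynomial regularizer. For large $T$ this covers both tunings in their Theorem 1.

The definition does not cover their experimental tuning, which has $\chi=1/4$. Nor does it cover time-varying regularizers, or the variant of ONS that takes a projected step from the previous iterate (Hazan et al., 2007).

## 3. Limits of Newton-Type Algorithms

**Theorem 1.** *For every $d$ there are $c,C>0$ with the following property. Let $0\le\alpha\le1/2$, and let $R$ be the worst-case regret of a Newton-type algorithm of degree $d$ on markets with $T$ periods and variability $\alpha$.*

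1. *If $T\ge Cn^3$, then $R\ge c\,n\min\{1/\alpha,\;T^{1/3}\}$.*
2. *If the regularizer is polynomial and $T\ge Cn^4$, then $R\ge c\,n\min\{1/\alpha,\;\sqrt T\}$.*
3. *If $\alpha>0$ and $T\ge C(n/\alpha)^4$, then $R\ge c\,(n/\alpha)\log T$.*

All three parts come from one construction.

**Lemma 2.** *For every $d$ there are $c'>0$ and $C'\ge1$ with the following property. Let $M,N$ be positive integers. Put $\Lambda=M(M+n)^2$; for a polynomial regularizer one may instead put $\Lambda=M(M+n^2)$. If $\alpha\le1/(M+1)$ and $T\ge C'4^N\Lambda$, then $R\ge c'nMN$.*

*Proof.* **(Theorem 1)** Let $M_\alpha=\lfloor1/\alpha\rfloor-1\ge1/(3\alpha)$, with $M_0=\infty$, and take $C$ large. Apply Lemma 2 as follows.

**Part 1.** Take $N=1$ and $M=\min\{M_\alpha,\lfloor T^{1/3}/(16C')\rfloor\}$, and use $M+n\le2T^{1/3}$.

**Part 2.** Take $N=1$ and $M=\min\{M_\alpha,\lfloor\sqrt T/(8C')\rfloor\}$, and use $M+n^2\le2\sqrt T$.

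**Part 3.** Take $M=M_\alpha$. Then $\Lambda\le(n/\alpha)^3\le T^{3/4}$, so $N=\lfloor\log_4(T^{1/4}/C')\rfloor$ is allowed. □

Sections 3.1–3.4 prove Lemma 2. The market is described interactively, but it is a fixed sequence because the algorithm is deterministic.

### 3.1. Setup and Two Tools

Put

$$m=n-1,\qquad B=mMN,\qquad a=\frac1{200},\qquad\theta=\frac1{30(M+m)},\qquad j_0=\frac{C_0N\Lambda}M .$$

We assume $R\le B$, since otherwise the lemma holds. Constants hidden in $O(\cdot)$ depend only on $d$. The integer $C_0$ is large in terms of these constants, and $C'$ is large in terms of $C_0$. Both values of $\Lambda$ are at least $Mm^2$ and at least $M(M+m)$. So for $j\ge j_0$,

$$jM\ge C_0N\Lambda\ge C_0mB,\qquad j\ge C_0m^2,\qquad j\ge1/\theta.\tag{2}$$

Also $2^Nj_0M\le(C_0/C')T$, so every market of length $O(2^Nj_0M)$ fits in the horizon.

We drop the last coordinate of each portfolio. Portfolios then lie in $S=\{p\in\mathbb R^m:p\ge0,\ \|p\|_1\le1\}$, whose vertices are $e_0=0,e_1,\dots,e_m$. We use price relatives $r_t=(\mathbf 1+x_t,1)$, and in these coordinates $g_t=w_tx_t$ with $w_t=1/\nu_t$. Write $p(I)=\sum_{i\in I}p(i)$. Only two kinds of period occur:

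- *gentle* periods, with $\|x_t\|_\infty\le a$, in which $w_t\in[1/4,2]$;
- *jumps*, with $x_t=M\mathbf 1_I$ and $Mp_t(I)\le1$, in which $w_t\in[1/4,1]$.

Both kinds respect variability $\alpha$.

The *gain* of a portfolio $u$ in period $t$ is $\log\frac{1+u\cdot x_t}{1+p_t\cdot x_t}$. Its total gain over any initial segment is at most $B$, because the market can be padded with $x_t=0$. Let $\ell_t=x_t\cdot(u-p_t)$, with positive and negative parts $\ell_t^\pm$. In a gentle period, and in a jump with $Mu(I)\le1$, both returns lie in $[1/2,2]$. The mean value theorem then gives

$$\text{gain}\ \ge\ \tfrac12\ell_t^+-2\ell_t^-.\tag{3}$$

The first tool bounds the derivatives of a polynomial independently of the dimension.

**Lemma 3.** *Let $q_0,\dots,q_m\in S$ satisfy $\|q_i-e_i\|_1\le1/4$. Let $f$ be a polynomial of degree at most $d$ with $|f|\le F$ on their convex hull. Then for all $p\in S$ and $l\ge1$,*

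$$|D^lf(p)[y_1,\dots,y_l]|\le O(F)\,\|y_1\|_1\cdots\|y_l\|_1.$$

*Proof.* Let $Q$ have columns $q_i-q_0$. It is within $1/2$ of the identity in $\ell_1$ operator norm, so $Q^{-1}$ has norm at most 2. The polynomial $\tilde f(\xi)=f(q_0+Q\xi)$ is bounded by $F$ on $S$.

Each monomial involves at most $d$ variables. Setting the other variables to zero and using equivalence of norms in bounded dimension shows that its coefficient is $O(F)$. Every partial derivative of $\tilde f$, of any order, is therefore at most $O(F)\sum_{i=0}^d\|\xi\|_1^i$ in absolute value. Points $p\in S$ correspond to $\|\xi\|_1\le3$, and the chain rule finishes the proof. □

To *chase* $u$ means to play $x_t=a\,\mathrm{sign}(u-p_t)$, coordinatewise, so that $\ell_t=a\|u-p_t\|_1$. The second tool uses a hypothetical chase to constrain the algorithm's current objective.

**Lemma 4.** *Suppose $u\in S$ has total gain at least $-D$ after $s$ periods, and let $1\le L\le T-s$. Then some $q\in S$ satisfies*

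$$\|q-u\|_1\le\frac{2(B+D)}{aL},\qquad\psi(q)+P_s(q)\le\sum_{t\le s}g_t\cdot(q-p_t)+8(B+D).$$

*Proof.* Chase $u$ for $L$ more periods. By (3), $a\sum\|u-p_t\|_1\le2(B+D)$ over these periods. Let $q=p_{s'+1}$, with $s'\ge s$, be the portfolio closest to $u$ in $\ell_1$ among those played in them. The first claim follows.

By (1), $\psi(q)+P_s(q)\le\psi(q)+P_{s'}(q)\le\sum_{t\le s'}g_t\cdot(q-p_t)$. For $s<t\le s'$ we have $g_t\cdot(q-p_t)\le2a\|q-p_t\|_1\le4a\|u-p_t\|_1$, which gives the second claim. □

### 3.2. Choosing the Target Portfolio

We need a portfolio with many small weights at which $\psi$ is not too curved. We find it by the standard device of touching a function with a paraboloid (see Caffarelli & Cabré, 1995).

**Lemma 5.** *There are a point $u\in S$, a subgradient $v\in\partial\psi(u)$, a matrix $Q$ and a set $J\subseteq\{1,\dots,m\}$ such that:*

1. *$|J|\ge m/2$, and $u(i)\le28\theta$ for all $i\in J$;*
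2. *$\|v\|_\infty=O(N\Lambda)$, and $\|Qy-y\|_1\le\|y\|_1/100$ for all $y$;*
3. *if $y$ is supported on $J$ and $\|y\|_\infty\le\theta$, then $u+Qy\in S$ and*
$$\psi(u+Qy)\le\psi(u)+v\cdot Qy+O(N\Lambda)\|y\|_2^2.$$

*Proof.* Apply Lemma 4 to each vertex with $s=D=0$ and $L=T$. This gives points $q_i$ with $\psi(q_i)\le8B$ and

$$\|q_i-e_i\|_1\le\frac{2B}{aT}\le\frac{m\theta}{10}\le\frac1{300}.$$

Let $Q$ have columns $q_i-q_0$, so that the bound on $Q$ holds. By convexity, $\tilde\psi(\xi)=\psi(q_0+Q\xi)$ takes values in $[0,8B]$ on $S$. The cube $[\theta,5\theta]^m$ lies in the interior of $S$, so $\tilde\psi$ is continuous and subdifferentiable on it.

We will take $u=q_0+Q\xi^*$ with $\xi^*$ in this cube. Then $\|u\|_1\le7m\theta$, so at most $m/4$ coordinates of $u$ exceed $28\theta$.

*Case $\Lambda=M(M+n)^2$.* Put $K=32B/(m\theta^2)=O(N\Lambda)$. Let $\xi^*$ maximize $\tilde\psi(\xi)-K\|\xi-3\theta\mathbf 1\|_2^2$ over the cube. Comparison with the center gives $\|\xi^*-3\theta\mathbf 1\|_2^2\le m\theta^2/4$. So at most $m/4$ coordinates of $\xi^*$ lie outside $[2\theta,4\theta]$. Let $J$ consist of the coordinates that are exceptional in neither sense.

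For $y$ as in part 3, both points $\xi^*\pm y$ lie in the cube. Maximality gives

$$\psi(u+Qy)+\psi(u-Qy)\le2\psi(u)+2K\|y\|_2^2 .$$

Take any $v\in\partial\psi(u)$. The inequality $\psi(u-Qy)\ge\psi(u)-v\cdot Qy$ now yields part 3. Since $\xi^*\pm\theta e_i\in S$ for every $i$, we have $|v\cdot Qe_i|\le8B/\theta$. Hence $\|v\|_\infty=O(B/\theta)=O(K)$.

*Case $\Lambda=M(M+n^2)$, with $\psi$ polynomial.* Take $\xi^*=3\theta\mathbf 1$, $v=\nabla\psi(u)$ and $J=\{i:u(i)\le28\theta\}$. Lemma 3 gives $\|v\|_\infty=O(B)$. It also bounds the remainder in part 3 by $O(B)\|y\|_1^2\le O(mB)\|y\|_2^2$. Finally, $mB\le N\Lambda$. □

From now on $u$ is this portfolio, and gains refer to $u$ unless stated otherwise. Define

$$z_t=-v+\sum_{s<t}\big(g_s-\nabla h_s(u)\big),\qquad E_t(y)=P_t(u+y)-P_t(u)-\nabla P_t(u)\cdot y .$$

Then $-z_t$ is a subgradient of $\Phi_{t-1}$ at $u$. For $y$ as in Lemma 5,

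$$\Phi_{t-1}(u)-z_t\cdot(p_t-u)\le\Phi_{t-1}(p_t)\le\Phi_{t-1}(u+Qy).$$

Expanding the right side gives

$$z_t\cdot(p_t-u)\ \ge\ z_t\cdot Qy-E_{t-1}(Qy)-O(N\Lambda)\|y\|_2^2.\tag{4}$$

In particular, taking $y=0$ shows that $z_t\cdot(p_t-u)\ge0$.

### 3.3. The Market

Put

$$\gamma=a/32,\qquad m'=\max\{1,\lfloor\gamma m\rfloor\},\qquad k=\min\{M,m'\},\qquad b=\lfloor m'/k\rfloor .$$

Then $\gamma m/4\le kb\le m'$ and $Mb\le M+m$. Let $\varepsilon_j=c_2m/j$, where $c_2\in(0,\gamma/2]$ is fixed in Lemma 7. No $O(\cdot)$ constant depends on $c_2$. By (2), $\varepsilon_j\le\gamma m\theta/2$ for $j\ge j_0$.

The market consists of cycles $j=j_0+1,\dots,2^Nj_0$, shown in Figure 1, followed by padding.

> **Cycle $j$**
>
> - **Reset.** While $\|z_t\|_\infty>2a$, play $x_t=-az_t/\|z_t\|_\infty$.
> - **Load.** Set $\sigma=0$ and $A=Q^\top\nabla^2\bar P(u)\,Q$, where $\bar P$ is the sum of the $h_t$ chosen before this stage. In each period, chase $u$ if $\|p_t-u\|_1>\varepsilon_j$, and jump otherwise. Stop after $k$ jumps or $M$ chases, whichever comes first.
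> - **Collect.** Chase $u$ for $M$ periods.
>
> **The set $I$ for a jump**
>
> - If $m'=1$, take any $i\in J$, and set $I=\{i\}$ and $\sigma=e_i$.
> - Otherwise take the $2b$ stocks in $J\setminus\operatorname{supp}\sigma$ with the smallest values of $|p_t(i)-u(i)|$, and pair them up. For each pair in turn, label it $(i,i')$ so that $\sigma^\top A(e_i-e_{i'})\le0$, put $i$ in $I$, and add $e_i-e_{i'}$ to $\sigma$.

*Figure 1.* One cycle of the market.

The labeling rule is greedy vector balancing (see Alon & Spencer, 2016). It keeps the accumulated curvature small in the direction $\sigma$.

Every reset and every chase has $\ell_t\ge0$. We check that the jumps are admissible and cheap.

- If $m'=1$, then $\gamma m<2$, so the chosen stock has $|p_t(i)-u(i)|\le\varepsilon_j\le\theta$.
- If $m'\ge2$, at least $m/2-2\gamma m\ge m/4$ stocks of $J$ remain unchosen. So each chosen stock has $|p_t(i)-u(i)|\le4\varepsilon_j/m\le2\theta$.

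In both cases $Mu(I)$ and $Mp_t(I)$ are at most $30Mb\theta\le1$, so (3) applies throughout. Moreover,

$$\sum_{t\in\text{cycle }j}\ell_t^-\le\begin{cases}M\varepsilon_j&\text{if }m'=1,\\4\gamma M\varepsilon_j&\text{if }m'\ge2.\end{cases}\tag{5}$$

Summing over all cycles gives $\sum_t\ell_t^-\le B$.

### 3.4. Analysis of the Cycles

The algorithm can interfere with a cycle through its choice of $h_t$. We measure the interference by

$$\mu_t=\sum_{i=0}^mh_t(e_i),\qquad\rho_t=\|\nabla h_t(u)\|_\infty .$$

By convexity $0\le h_t\le\mu_t$ on $S$, so Lemma 3 applies to $h_t$ with $F=\mu_t$.

**Lemma 6.** *Cycle $j$ ends before period $\tau=4000jM$. For every $s$ up to its end:*

1. *$P_s$ satisfies the conclusion of Lemma 3 with $F=jM$;*
2. *$\sum_{t\le s}\mu_t=O(mjM)$;*
3. *$\sum_{t\le s}\rho_t=O(jM/\sqrt{C_0})$.*

*Proof.* First let $s\le\tau$ be no later than the end of cycle $j$. Each stock jumps at most once per cycle, so

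$$\Big\|\sum_{t\le s}g_t\Big\|_\infty\le2a\tau+jM=O(\tau).\tag{6}$$

**Parts 1 and 2.** In each period every vertex gains at least $\log((1-a)/2)\ge-1$, and $|g_t\cdot p_t|\le1$. Apply Lemma 4 to each vertex with $D=\tau\ge B$ and $L=16\tau/a$. By (6), we obtain a point within $1/4$ of that vertex at which $P_s=O(\tau)$.

Convexity gives $0\le P_s\le O(\tau)$ on the hull of these points, and Lemma 3 gives part 1. It follows that $P_s(e_i)=O(\tau)$ for every $i$, which gives part 2.

**Part 3.** By (3) and (5), the gain of $u$ so far is at least $-2B$, and $\sum_{t\le s}\ell_t^+\le6B$. Lemma 4 with $L=\tau$ gives a point $q$ with $\|q-u\|_1=O(B/\tau)$ and

$$P_s(q)\le2\sum_{t\le s}\ell_t^++\Big\|\sum_{t\le s}g_t\Big\|_\infty\|q-u\|_1+24B=O(B).$$

By part 1, $P_s(u)=O(B)$ as well.

For $0\le\omega\le1$, the nonnegativity of $h_t$ gives

$$0\le\min_\pm h_t(u\pm\omega e_i)\le h_t(u)-\omega|\partial_ih_t(u)|+O(\mu_t)\omega^2,$$

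where we used the finite Taylor expansion at $u$ and Lemma 3. Taking $\omega=\sqrt{h_t(u)/\mu_t}$ shows that $\rho_t=O(\sqrt{\mu_th_t(u)})$. (If $h_t(u)=0$, then $u$ minimizes $h_t$ and $\rho_t=0$.) By Cauchy–Schwarz and (2),

$$\sum_{t\le s}\rho_t=O\big(\sqrt{m\tau B}\big)=O(jM/\sqrt{C_0}).$$

**Duration.** We have $z_{t+1}=z_t+w_tx_t-\nabla h_t(u)$. Apart from the errors $\rho_t$, a reset period lowers $\|z\|_\infty$ by at least $a/4$. The other two stages of a cycle raise it by at most $M+4aM\le2M$ in total.

For large $C_0$, both $\|z_1\|_\infty=\|v\|_\infty$ and $\sum_{t\le s}\rho_t$ are at most $jM$. So there are at most $16jM/a=3200jM$ reset periods up to time $s$, and at most $3jM$ other periods. Hence $s=\tau$ is impossible, and cycle $j$ ends before period $\tau$. □

Call cycle $j$ *quiet* if, summing over its periods, $\sum\rho_t\le aM$ and $\sum\mu_t\le jM/m$.

**Lemma 7.** *There is $c_2>0$, depending only on $d$, such that every quiet cycle $j$ has gain at least $aM\varepsilon_j/4$.*

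*Proof.* Suppose first that the load stage ends with $M$ chases. These gain at least $aM\varepsilon_j/2$. If $m'=1$, no jump has occurred. Otherwise the jumps lose at most $8\gamma M\varepsilon_j=aM\varepsilon_j/4$, by (3) and (5). This proves the claim in this case.

Now suppose that it ends with $k$ jumps, and let $t$ be a period of the collect stage. Write $z_t=z'+z''$, where $z'$ is the sum of the slopes from this cycle's jumps. Then $z'(i)\in[M/4,M]$ on the $kb$ coordinates with $\sigma(i)=1$, and $z'$ vanishes elsewhere. Since the cycle is quiet,

$$\|z''\|_\infty\le2a+4aM+aM\le7aM .$$

Thus $\|z_t\|_\infty\le2M$. As $\|\sigma\|_1\le2kb$,

$$z_t\cdot Q\sigma\ge kbM\Big(\frac14-14a-\frac4{100}\Big)\ge\frac{kbM}8.\tag{7}$$

Let $\omega=c_1/j$ with $0<c_1\le1$. By (2), $\omega\le\theta$ and $\omega m^2\le1$.

**Claim 1.** *$E_{t-1}(\omega Q\sigma)=O(jM)\,\omega^2kb$.*

*Proof.* The labeling rule makes every cross term added to $\sigma^\top A\sigma$ nonpositive. So part 1 of Lemma 6 gives $\sigma^\top A\sigma=O(jM)kb$.

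Split $P_{t-1}$ into $\bar P$ and the terms added since the load stage began. Use the second-order Taylor expansion for $\bar P$, and the first-order expansion and quietness for the rest. This gives

$$E_{t-1}(\omega Q\sigma)\le\tfrac12\omega^2\sigma^\top A\sigma+O(jM)(\omega kb)^3+O(jM/m)(\omega kb)^2 .$$

Each term has the required order, because $kb\le m$ and $\omega m^2\le1$. □

Apply (4) with $y=\omega\sigma$, using (7), Claim 1 and $N\Lambda\le jM$:

$$2M\|p_t-u\|_1\ge z_t\cdot(p_t-u)\ge\omega kbM\big(\tfrac18-O(c_1)\big).$$

Fix $c_1$ so that the last factor is at least $1/16$, and set $c_2=ac_1\gamma/768$. Then

$$\|p_t-u\|_1\ge\frac{c_1\gamma m}{128j}=\frac{6\varepsilon_j}a .$$

The collect stage therefore gains at least $3M\varepsilon_j$, while the jumps lose at most $2M\varepsilon_j$. □

*Proof.* **(Lemma 2)** For $1\le i\le N$, let $j^*=2^ij_0$ and consider the block of cycles $j^*/2<j\le j^*$. By Lemma 6 and (2), the number of cycles in the block that are not quiet is

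$$O(j^*/\sqrt{C_0})+O(m^2)=O(j^*/\sqrt{C_0}).$$

Each of them loses at most $4M\varepsilon_{j^*}$, by (3) and (5). Each quiet cycle gains at least $aM\varepsilon_{j^*}/4$. For large $C_0$ the block therefore gains at least

$$aj^*M\varepsilon_{j^*}/16=ac_2mM/16 .$$

Summing over the $N$ blocks and using $m\ge n/2$ proves the lemma. □

### 3.5. Restarts

A *restart* discards the objective and begins a new Newton-type algorithm, possibly with a new regularizer. The decision to restart may be any deterministic function of the past.

**Theorem 8.** *Fix $n$ and $d$. There is an integer $R_0$ such that every algorithm of degree $d$ making at most $K$ restarts has worst-case regret*

$$R\ge(T/2)^{4^{-(K+1)}}-R_0$$

*on unrestricted markets. In particular, polylogarithmic regret requires $K=\Omega(\log\log T)$.*

*Proof.* Put $T_{-1}=\max\{\lceil R\rceil,R_0\}$ and $T_i=T_{i-1}^4$. Suppose that $T\ge2T_K$. We end runs $i=0,\dots,K$ in turn, using at most $T_i$ periods of variability $1/T_i$ for run $i$.

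When run $i$ begins, every CRP has total gain at least $-\sum_{0\le l<i}T_l\log T_l\ge-2T_{i-1}\log T_{i-1}$. Suppose that no allowed continuation causes a restart. Then part 1 of Theorem 1 applies to run $i$, and for large $R_0$ it gives

$$R\ge cT_{i-1}^{4/3}-2T_{i-1}\log T_{i-1}>T_{i-1}\ge R,$$

a contradiction. So we can force $K+1$ restarts, which is one too many. Hence $T<2T_K=2T_{-1}^{4^{K+1}}$. □

## 4. Attaining the Bounds

The algorithm in Figure 2 has degree 2. Adding a logarithmic barrier to ONS is an idea of Luo et al. (2018). Here the barrier is fixed, and each Hessian is divided by the size of its own gradient.

> **Weighted Newton Step**$(\psi)$
>
> - In period $t$, play $p_t=\arg\min_{p\in S_n}\Phi_{t-1}(p)$.
> - After seeing $r_t$, set
> $$g_t=\frac{r_t}{p_t\cdot r_t},\qquad G_t=\|g_t\|_\infty,\qquad h_t(p)=\frac{(g_t\cdot(p-p_t))^2}{2G_t}.$$

*Figure 2.* The Weighted Newton Step algorithm.

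**Theorem 9.** *Let $T\ge3$ and $\psi_\lambda(p)=-\lambda\sum_i\log(np(i))$.*

1. *With $\psi_\lambda$ and $\lambda=(4T/\log T)^{1/3}$, the regret on every market is at most $5nT^{1/3}\log^{2/3}T+2$.*
2. *With $\psi_2$, the regret on markets of variability $\alpha>0$ is at most $(2+1/\alpha)\,n\log T+2$.*
3. *Let $\kappa=\sqrt{(\log T)/T}$ and assume $n\kappa\le1/2$. Take $\psi(p)=\frac12\|p-\frac1n\mathbf 1\|_2^2$ if $\min_ip(i)\ge\kappa$, and $\psi(p)=\infty$ otherwise. Then the regret on every market is at most $3n\sqrt{T\log T}+1$.*

The rates in parts 2 and 3 are known for ONS (Luo et al., 2018). We include them so that all of Theorem 1 is matched inside our class: its first two parts up to a factor $O(\log T)$, and its third up to a constant.

*Proof.* Note that $G_t\ge g_t\cdot p_t=1$. For $u\in S_n$, put $X_t=g_t\cdot u-1\in(-1,G_t-1]$. Then

$$X_t-\log(1+X_t)=\int_0^{X_t}\frac{s\,ds}{1+s}\ge\frac{X_t^2}{2G_t}.$$

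Let $\Delta_t=\Phi_t(p_t)-\Phi_t(p_{t+1})$, so that $\sum_t\Delta_t=-\min\Phi_T$. It follows that

$$\sum_t\log(1+X_t)\le\sum_t\Big(X_t-\frac{X_t^2}{2G_t}\Big)=\psi(u)-\Phi_T(u)\le\psi(u)+\sum_t\Delta_t.\tag{8}$$

Let $A_t=\sum_{s\le t}g_sg_s^\top/G_s$, and let $D_\psi$ be the Bregman divergence of the smooth part of $\psi$. Since $p_t$ minimizes $\Phi_{t-1}$,

$$\Delta_t\le\sup_p\Big[g_t\cdot(p-p_t)-D_\psi(p,p_t)-\tfrac12(p-p_t)^\top A_t(p-p_t)\Big].\tag{9}$$

The regularizer is $\lambda$-strongly convex, with $\lambda=1$ in part 3. So $\Delta_t\le\frac12g_t^\top(\lambda I+A_t)^{-1}g_t$.

Lemma 5 of Agarwal et al. (2006) states that $\sum_ty_t^\top V_t^{-1}y_t\le\log(\det V_T/\det V_0)$ whenever $V_0\succ0$ and $V_t=V_{t-1}+y_ty_t^\top$. Apply it with $y_t=g_t/\sqrt{G_t}$, and use $\operatorname{tr}A_T\le\sum_t\|g_t\|_1$:

$$\sum_t\frac{\Delta_t}{G_t}\le\frac n2\log\Big(1+\frac{\sum_t\|g_t\|_1}{n\lambda}\Big).\tag{10}$$

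**Parts 1 and 2.** In both parts $\lambda\ge2$. Drop $A_t$ from (9) and maximize coordinatewise over $p>0$. With $\pi_i=g_t(i)p_t(i)/\lambda\le1/2$, this gives a second bound:

$$\Delta_t\le\lambda\sum_i\big(-\pi_i-\log(1-\pi_i)\big)\le\lambda\sum_i\pi_i^2\le\frac1\lambda.\tag{11}$$

Next we show that large gradients are rare. Take $u$ uniform in (8), so that $\psi(u)=0$ and $X_t=\|g_t\|_1/n-1$. Since $|X_t|\le G_t$, the summand $X_t-X_t^2/(2G_t)$ is at least $X_t/2-1$. By (11), $\sum_t(X_t/2-1)\le T/2$, that is,

$$\sum_t\|g_t\|_1\le4nT.$$

Hence the right side of (10) is at most $n\log T$, and at most $4nT/\lambda$ periods have $G_t>\lambda$.

Now let $p^*$ be the best CRP and take $u=(1-\frac1T)p^*+\frac1{nT}\mathbf 1$. The log-wealth of $u$ is at least that of $p^*$ minus 2, and $\psi(u)\le\lambda n\log T$. Use (10) for the periods with $G_t\le\lambda$ and (11) for the rest. By (8), the regret is at most

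$$2\lambda n\log T+\frac{4nT}{\lambda^2}+2,$$

which gives part 1. For part 2, use (10) in all periods together with $G_t\le1/\alpha$.

**Part 3.** Here $G_t\le\|g_t\|_1\le1/\kappa$, so (10) gives $\sum_t\Delta_t\le(n/\kappa)\log T$. The portfolio $u=(1-n\kappa)p^*+\kappa\mathbf 1$ has $\psi(u)\le1$ and loses at most $2n\kappa T$ against $p^*$. Apply (8). □

## 5. Conclusions

On unrestricted markets and long horizons, the $\sqrt T$ rate of Agarwal et al. is optimal up to logarithms among Newton-type algorithms of fixed degree with polynomial regularizers, however the curvature is adapted. A barrier lowers the rate to $T^{1/3}$, and no fixed convex regularizer lowers the exponent further. For fixed $\alpha\in(0,1/2]$ and long horizons, the best regret in the class is $\Theta(n\alpha^{-1}\log T)$. The later algorithms with polylogarithmic regret therefore had to leave this class.

Three questions remain. We do not know whether the factor $\log^{2/3}T$ in Theorem 9 is necessary, what the optimal rate is for $T<n^3$, or whether $O(\log\log T)$ restarts suffice for polylogarithmic regret.
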